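# Sensitivity of Non-Orthogonal Joint Diagonalization at Finite Noise: Sharp Bounds in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibria of the non-holonomic flow for Non-Orthogonal Joint Diagonalization (NOJD) of $N$ real symmetric $n\times n$ matrices $A\Lambda_iA^T+tN_i$ with modulus of uniqueness $|\rho|<1$. Afsari found their sensitivity to first order in $t$. We treat finite noise, measured in the spectral norm. Scale the model so that $\sum_i\Lambda_i^2=I$, scale the diagonalizer in the same way, and put
$$\varepsilon=|t|\,\Big\|\sum_i(A^{-1}N_iA^{-T})^2\Big\|_2^{1/2},\qquad \kappa=\frac{\min\{N,\log 2n\}}{\sqrt{1-\rho^2}}.$$
If $\kappa\varepsilon$ is below an absolute constant, then exactly one equilibrium $B$ has $\|BA-I\|_2$ below a second absolute constant. This equilibrium is analytic in $t$ and satisfies $\|BA-I\|_2=O(\kappa\varepsilon)$, and the first-order formula has error $O(\kappa^2\varepsilon^2)$. Each row of $BA-I$ is controlled by the transformed noise in that row alone, with no dimensional factor. Examples built from binary codes show that, in the worst case, no method can improve on $\kappa$ by more than a constant factor.

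**Key words.** joint diagonalization, sensitivity analysis, modulus of uniqueness, spectral norm, non-holonomic flow, blind source separation

**AMS subject classifications.** 15A23, 15A60, 15A69, 65F35

## 1. Introduction and a case study

Let $n,N\ge2$, and consider the real matrices
$$C_i=A\Lambda_iA^T+tN_i,\qquad 1\le i\le N,\tag{1.1}$$
where $A$ is $n\times n$ and non-singular, the $\Lambda_i$ are diagonal, and the $N_i$ are symmetric. The goal of NOJD is to estimate $A^{-1}$ from the $C_i$, up to the order and scale of its rows.

Write $Y^\circ$ for the off-diagonal part of $Y$. A standard approach decreases $J_1(B)=\sum_i\|(BC_iB^T)^\circ\|_F^2$ along directions $\Xi B$ in which $\Xi$ has zero diagonal. The equilibria of this non-holonomic flow are the solutions of
$$\sum_{i=1}^N\big((BC_iB^T)^\circ BC_iB^T\big)^\circ=0.\tag{1.2}$$

Let $x_k\in\mathbb R^N$ collect the $k$th diagonal entries of the $\Lambda_i$. We assume throughout that the $x_k$ are pairwise linearly independent, which is the condition for the noise-free problem to have a unique solution [1]. By rescaling the columns of $A$ we arrange that $\|x_k\|=1$, that is, $\sum_i\Lambda_i^2=I$. With $\rho_{kl}=x_k^Tx_l$, the modulus of uniqueness is $|\rho|=\max_{k\ne l}|\rho_{kl}|<1$.

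In this normalization, Afsari's theorem [1, Theorem 4.1] gives $B(t)=(I+t\Delta)A^{-1}+o(t)$, where
$$\|\Delta^\circ\|_F\le\frac{2n\|A^{-1}\|_2^2}{1-\rho^2}\sum_{i=1}^N\|N_i\|_2\|\Lambda_i\|_2.\tag{1.3}$$
It does not quantify the admissible range of $t$, the remainder, or the neighborhood in which the equilibrium is unique. We quantify all three, and we determine the worst-case dependence of the spectral-norm error on $n$, $N$ and $\rho$.

**1.1. A case study: separation of many sources.** In blind source separation one observes $\mathbf x=A\mathbf s$ and returns $B\mathbf x=\mathbf s+(BA-I)\mathbf s$. The largest possible relative error in the recovered signal is $\|BA-I\|_2$. The $k$th row of $BA-I$ describes the error in the $k$th recovered source.

The noise enters through $E_i=A^{-1}N_iA^{-T}$, which can be measured by either of
$$\|E\|=\Big\|\sum_iE_i^2\Big\|_2^{1/2},\qquad \|E\|_F=\Big(\sum_i\|E_i\|_F^2\Big)^{1/2}.$$
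These differ greatly when the noise is spread over all the sources. For example, $\|E\|_F=\sqrt n\,\|E\|$ if each $E_i$ is a multiple of an orthogonal matrix. A hypothesis $|t|\|E\|_F\le c\sqrt{1-\rho^2}$ then forces $|t|\|E\|$ to be of order at most $\sqrt{(1-\rho^2)/n}$. We show that the factor $\sqrt n$ can be replaced by $\min\{N,\log 2n\}$, both in this hypothesis and in the bound for $\|BA-I\|_2$.

**1.2. Scope and organization of the paper.** The first-order theory is due to Cardoso [5] in the orthogonal case and to Afsari [1] in general. Kuleshov, Chaganty and Liang [14] extended it to low rank and used it for first-order bounds on individual components.

The closest results at finite noise are those of Shi, Cai and Xu [19] and of Cai and Li [4]. They bound the error of a given approximate diagonalizer, and [4] also treats blocks. The bound in [4] applies to any algorithm, but it measures the noise and the residual in the Frobenius norm. Its modulus is a smallest singular value, so passing from $1-\rho^2$ to its square root is not by itself new.

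He and Kressner [9] bound the residual of a randomized algorithm. For tensors, Evert and De Lathauwer [7] give a Frobenius ball in which best approximations exist. Auddy and Yuan [2] give dimension-free bounds for individual components of orthogonally decomposable tensors.

Our main result, Theorem 4.1, concerns the same equilibria as (1.3). It requires no information about the residual and no definiteness of the $C_i$. To our knowledge, it is the first result that gives their existence, local uniqueness and sensitivity under a spectral-norm noise condition with no polynomial loss in $n$. Theorem 4.2 shows that the remaining factor $\min\{N,\log 2n\}$ in the error is necessary.

Several of our tools have precedents.

- Fourier representations were applied to commutator equations by Bhatia, Davis and McIntosh [3], and to commuting tuples by McIntosh and Pryde [17]. The scalar analogue is Bohr's inequality in several variables [11].
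- The entropy computation in Lemma 2.2 follows the transport arguments of Carlen and Maas [6] and of Rouzé and Datta [18]. Junge and Wang [13] obtain related logarithmic bounds from a spectral gap.
- Our averaged norms are akin to the semigroup BMO norms of Junge and Mei [12].
- The nonlinear estimate is modeled on the regularity theory for small solutions of elliptic systems with quadratic growth [10].

The new step is to write (1.2) as such a system and to close the estimates although its coefficients do not commute.

Section 2 interprets the modulus of uniqueness as a spectral gap and proves the linear estimates. Section 3 rewrites (1.2). Section 4 proves the sensitivity theorem and the lower bound.

**1.3. Notations.** Matrices in the proofs may be complex. We write $Y^T$ for the transpose, $\bar Y$ for the conjugate, and $Y^*=\bar Y^T$. A *tuple* is a list $F=(F_1,\dots,F_N)$ of matrices, and matrix operations act on each component. We set
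$$F\cdot F'=\sum_iF_iF_i',\qquad \|F\|^2=\max\{\|F^*\cdot F\|_2,\|F\cdot F^*\|_2\},\qquad \langle F,F'\rangle=\operatorname{tr}(F^*\cdot F'),$$
and $\|F\|_F^2=\langle F,F\rangle$. Then
$$\|F\|\le\|F\|_F,\qquad \|YFY'\|\le\|Y\|_2\|F\|\|Y'\|_2,\qquad \|YF\|_F\le\|Y\|_F\|F\|.$$
Block diagonal matrices are written $Y\oplus Y'$, and
$$R^\uparrow=\begin{bmatrix}0&R\\0&0\end{bmatrix},\qquad R^\downarrow=\begin{bmatrix}0&0\\R&0\end{bmatrix}.$$
The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Logarithms are natural.

## 2. The modulus of uniqueness as a spectral gap

**Definition 2.1.** *For the model (1.1), let*
$$\gamma=\sqrt{1-\rho^2},\quad \ell=\min\{N,\log2n\},\quad \kappa=\frac\ell\gamma,\quad \tau=\frac{3\ell}{\gamma^2},\quad \nu=\min\Big\{\kappa\|E\|,\frac{\|E\|_F}\gamma\Big\}.$$

Note that $\ell\ge1$, $\sqrt{\ell\tau}=\sqrt3\,\kappa$, and $\|E\|\le\gamma\nu$.

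**2.1. A heat flow on matrices.** The $2n\times2n$ matrices $\Gamma_i=\Lambda_i^\uparrow+\Lambda_i^\downarrow$ are symmetric, commute, and satisfy $\Gamma\cdot\Gamma=I$. Define
$$\nabla_iY=Y\Gamma_i-\Gamma_iY,\qquad \operatorname{div}F=\sum_i\nabla_iF_i,\qquad \mathcal L=\operatorname{div}\nabla,$$
where $\nabla Y=(\nabla_iY)_i$. Also put
$$P_s=e^{-s\mathcal L},\qquad \mathcal I_s=\int_0^sP_u\,du.$$
Each $\nabla_i$ obeys the product rule, $(\nabla Y)^*=-\nabla(Y^*)$, and $\operatorname{div}$ is the adjoint of $\nabla$. Moreover, $\mathcal I_s\mathcal LY=Y-P_sY$ and $\mathcal I_{2s}=\mathcal I_s+P_s\mathcal I_s$.

The vectors $(e_k,\pm e_k)/\sqrt2$ form a joint eigenbasis of $\Gamma$, with joint eigenvalues $\pm x_k$. Call these points $y_1,\dots,y_{2n}$. For $p\ne q$ we have $\|y_p-y_q\|^2\ge2-2|\rho|\ge\gamma^2$. In this basis, $\mathcal L$ multiplies the $(p,q)$ entry by $\|y_p-y_q\|^2$, and $P_\infty=\lim_{s\to\infty}P_s$ keeps the diagonal. Hence
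$$\gamma\|Y-P_\infty Y\|_F\le\|\nabla Y\|_F,\tag{2.1}$$
and, in the original basis,
$$P_\infty(Y_1\oplus Y_2)=D\oplus D,\qquad D=\tfrac12\operatorname{diag}(Y_1+Y_2).\tag{2.2}$$

Let $w\in\mathbb R^N$ be centered Gaussian with covariance $2sI$, and let $U=\exp(\sqrt{-1}\sum_iw_i\Gamma_i)$, a unitary matrix. Comparing entries in the joint eigenbasis gives
$$P_sY=\mathbb E[UYU^*],\qquad \nabla_iP_sY=P_s\nabla_iY=\frac{\sqrt{-1}}{2s}\,\mathbb E[w_iUYU^*].\tag{2.3}$$
In particular, $P_s$ preserves positivity and the trace, and it increases neither $\|\cdot\|_2$ nor $\|\cdot\|$.

**Lemma 2.2.** *For every matrix $Y$, tuple $F$ and $s>0$:*

*(a)* $\|\nabla P_sY\|\le(2s)^{-1/2}\|Y\|_2$;

*(b)* $\|\mathcal I_s\operatorname{div}F\|_2\le2\sqrt{\ell s}\,\|F\|$;

*(c)* $\|Y-P_\infty Y\|_2\le\frac{15}{14}\|\mathcal I_\tau\mathcal LY\|_2$.

*Proof.* (a) The variables $w_i/\sqrt{2s}$ are orthonormal. By (2.3) and Bessel's inequality, every vector $v$ satisfies
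$$\sum_i\|(\nabla_iP_sY)v\|^2\le(2s)^{-1}\,\mathbb E\|UYU^*v\|^2.$$
Apply this to $Y$ and to $Y^*$.

(b) Since $\|\sum_iw_iF_i\|_2\le\|w\|\|F\|$, formula (2.3) gives $\|P_u\operatorname{div}F\|_2\le\sqrt{N/(2u)}\,\|F\|$. Integration gives the bound $\sqrt{2Ns}\,\|F\|$.

For the logarithmic bound, let $\sigma$ be positive definite with trace one. Put $\sigma_u=P_u\sigma$ and $h(u)=-\operatorname{tr}(\sigma_u\log\sigma_u)$, so that $0\le h\le\log2n$. In an eigenbasis of $\sigma_u$, with eigenvalues $\mu_a$,
$$h'(u)=\langle\nabla\sigma_u,\nabla\log\sigma_u\rangle=\sum_{i,a,b}(\mu_a-\mu_b)(\log\mu_a-\log\mu_b)\,|[\Gamma_i]_{ab}|^2.$$
The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives
$$|\langle\nabla\sigma_u,F\rangle|^2\le h'(u)\sum_{i,a,b}\frac{\mu_a+\mu_b}2|[F_i]_{ab}|^2\le h'(u)\|F\|^2.$$
Therefore
$$|\operatorname{tr}(\sigma\,\mathcal I_s\operatorname{div}F)|\le\|F\|\int_0^s\sqrt{h'(u)}\,du\le\sqrt{s\log2n}\,\|F\|.$$
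This bounds the numerical radius. The spectral norm is at most twice the numerical radius.

(c) We claim that $\sum_{q\ne p}e^{-\tau\|y_p-y_q\|^2}\le1/15$ for every $p$. If $\ell=\log2n$, the sum is at most $(2n)^{-2}\le1/16$.

Suppose that $\ell=N$. For $j\ge1$, comparison of volumes shows that at most $(2j+3)^N\le5^{jN}$ of the points have distance from $y_p$ in $[j\gamma,(j+1)\gamma)$. The sum is then at most $\sum_{j\ge1}(5e^{-3})^{jN}\le\sum_{j\ge1}16^{-j}=1/15$.

Let $Y_0=Y-P_\infty Y$. By the claim, all absolute row and column sums of $P_\tau Y_0$ in the joint eigenbasis are at most $\|Y_0\|_2/15$. Thus $\|P_\tau Y_0\|_2\le\|Y_0\|_2/15$. Now use $Y_0=P_\tau Y_0+\mathcal I_\tau\mathcal LY$. □

**2.2. Averaged norms.** We measure gradients by seminorms weaker than $\|\cdot\|$. Put
$$[F]_s=\|\mathcal I_s(F^*\cdot F)\|_2^{1/2},\qquad m_\theta(F)=\sup_{0<s\le\theta}(\theta/s)^{1/3}[F]_s.$$
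By (2.3), $[F]_s^2$ is the maximum over unit vectors $v$ of $\int_0^s\mathbb E\sum_i\|F_iU^*v\|^2du$, with $U$ taken at time $u$. So both quantities are seminorms, and both are nondecreasing in their subscripts. Also $[F]_s\le\sqrt s\,\|F\|$ and $[F]_{2s}\le\sqrt2\,[F]_s$. It follows that
$$m_\theta(YF)\le\|Y\|_2\,m_\theta(F),\qquad m_\theta(F)\le\sqrt\theta\,\|F\|,\qquad m_{2\theta}(F)\le\sqrt2\,m_\theta(F).\tag{2.4}$$
Cauchy–Schwarz and the identity $P_\infty\mathcal I_\theta=\theta P_\infty$ give, respectively,
$$\|\mathcal I_s(F^*\cdot F')\|_2\le[F]_s[F']_s,\qquad \theta\,\|P_\infty(F^*\cdot F)\|_2\le m_\theta(F)^2.\tag{2.5}$$
Only multiplication on the left is covered by (2.4). Multiplication on the right is dealt with in Section 4.1.

**Lemma 2.3.** *Let $0<\theta\le\tau$. Suppose that $\mathcal LY=\operatorname{div}F+Q$, where $\|\mathcal I_sQ\|_2\le q\,(s/\theta)^{2/3}$ for $0<s\le\theta$. Then*
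$$m_\theta(\nabla Y)\lesssim\|Y\|_2+\kappa\|F\|+q.$$

*Proof.* Write $Y=P_\theta Y+\mathcal I_\theta Q+\mathcal I_\theta\operatorname{div}F$. By Lemma 2.2(a), the first term contributes at most $\|Y\|_2$. With $s_j=2^{-j}\theta$, we have
$$\mathcal I_\theta=\mathcal I_{s_k}+\sum_{j=1}^kP_{s_j}\mathcal I_{s_j},\qquad k\ge0.\tag{2.6}$$
Letting $k\to\infty$ and using Lemma 2.2(a) gives $\|\nabla\mathcal I_\theta Q\|\le q\,\theta^{-1/2}\sum_{j\ge1}2^{-j/6}$. So the second term contributes $\lesssim q$.

For the third term, fix $s$ and put
$$v=\mathcal I_s\operatorname{div}F,\qquad F'=F-P_sF,\qquad b=\sqrt{\ell s}\,\|F\|.$$
Then $\|v\|_2\le2b$, $\|F'\|\le2\|F\|$, and $\mathcal Lv=\operatorname{div}F'$. The product rule gives
$$2(\nabla v)^*\cdot\nabla v=v^*\mathcal Lv+(v^*\mathcal Lv)^*-\mathcal L(v^*v),\qquad v^*\mathcal Lv=\operatorname{div}(v^*F')+(\nabla v)^*\cdot F'.$$
Apply $\mathcal I_s$ to both identities. By Lemma 2.2(b) and (2.5),
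$$\|\mathcal I_s(v^*\mathcal Lv)\|_2\le8b^2+2b[\nabla v]_s.$$
Also $\|\mathcal I_s\mathcal L(v^*v)\|_2=\|v^*v-P_s(v^*v)\|_2\le4b^2$. Hence $[\nabla v]_s^2\le10b^2+2b[\nabla v]_s$, and so $[\nabla v]_s\le5b$.

By Lemma 2.2(a) and (b), $\|\nabla P_{s_j}\mathcal I_{s_j}\operatorname{div}F\|\le\sqrt{2\ell}\,\|F\|$. Thus (2.6) yields
$$[\nabla\mathcal I_\theta\operatorname{div}F]_{s_k}\le(5+\sqrt2\,k)\sqrt{\ell s_k}\,\|F\|\lesssim2^{-k/3}\kappa\|F\|.$$
Intermediate values of $s$ follow by monotonicity. □

**Lemma 2.4.** *For every tuple $F$, matrix $\xi$ and $\theta>0$,*
$$\|F\xi\|_F\lesssim m_\theta(F)\big(\theta^{-1/2}\|\xi\|_F+\|\nabla\xi\|_F\big).$$

*Proof.* Define a seminorm by $g_s(\xi)^2=s^{-1}\operatorname{tr}\big(\xi^*\mathcal I_s(F^*\cdot F)\xi\big)$. Then $g_s(\xi)\le s^{-1/2}[F]_s\|\xi\|_F$, and $g_s(\xi)\to\|F\xi\|_F$ as $s\to0$. With $U$ as in (2.3),
$$g_{2s}(\xi)^2=\tfrac12g_s(\xi)^2+\tfrac12\,\mathbb E\,g_s(U^*\xi U)^2.$$
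In the joint eigenbasis,
$$\mathbb E\|U^*\xi U-\xi\|_F^2=2\sum_{p,q}\big(1-e^{-s\|y_p-y_q\|^2}\big)|\xi_{pq}|^2\le2s\|\nabla\xi\|_F^2.$$
Minkowski's inequality now gives $g_s(\xi)\le g_{2s}(\xi)+\sqrt2\,[F]_s\|\nabla\xi\|_F$. Sum over $s=2^{-j}\theta$, $j\ge1$. □

## 3. Equilibria of the non-holonomic flow

**3.1. Fixing the scale.** System (1.2) has $n^2-n$ equations in $n^2$ unknowns. Let $\Omega$ be a positive diagonal matrix with condition number $\omega$. We say that an equilibrium has *scale* $\Omega$ if
$$\sum_i\big(\operatorname{diag}(BC_iB^T)\big)^2=\Omega^2.$$
This condition involves only the data. One is always free to choose $\Omega=I$, and then $\omega=1$.

Put $B=\Omega^{1/2}XA^{-1}$ and $M=X(\Lambda+tE)X^T$. The equilibria of scale $\Omega$ correspond to the solutions $X$ of the polynomial system
$$(M^\circ\Omega\cdot M)^\circ=0,\qquad \operatorname{diag}M\cdot\operatorname{diag}M=I.\tag{3.1}$$
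This system is unchanged when $\Omega$ is multiplied by a scalar, so we assume $I\preceq\Omega\preceq\omega I$.

Linearizing (3.1) with $X=I+t\Delta$ gives $(\Delta\Lambda+\Lambda\Delta^T+E)\cdot\Lambda=0$, that is,
$$\Delta_{kl}+\rho_{kl}\Delta_{lk}=-[E\cdot\Lambda]_{kl},\qquad1\le k,l\le n.\tag{3.2}$$
Since $|\rho|<1$ and $\rho_{kk}=1$, these equations have a unique solution. In particular, the Jacobian of (3.1) at $X=I$, $t=0$ is non-singular.

The off-diagonal part of $\Delta$ is the matrix found in [1], and its diagonal only adjusts the scale. General $\Omega$ covers the unnormalized models of [1] as well. Given such a model $(A_0,\Lambda_0)$, take $\Omega=(\Lambda_0\cdot\Lambda_0)^{1/2}$, $A=A_0\Omega^{1/2}$ and $\Lambda=\Omega^{-1}\Lambda_0$. Then $X=I$ corresponds to $B=A_0^{-1}$.

**3.2. An elliptic form of the equations.** Let $(X,t)$ be a complex solution of (3.1) with $r=\|X-I\|_2\le1/4$. Define the symmetric tuples
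$$K=X\Lambda X^T-\Lambda,\qquad K'=X^{-T}\Lambda X^{-1}-\Lambda,\qquad \tilde E=tXEX^T,\qquad H=M-\Lambda=K+\tilde E.$$
Let $h_k^2=\sum_i\|H_ie_k\|^2$. By (3.1), the matrix $Z=H\cdot\Lambda+H^\circ\Omega\cdot H\Omega^{-1}$ is diagonal, and
$$Z_{kk}=-\frac12\sum_i[H_i]_{kk}^2+\sum_i\sum_{l\ne k}\frac{\Omega_{ll}}{\Omega_{kk}}[H_i]_{kl}^2,\qquad |Z_{kk}|\le\omega h_k^2.\tag{3.3}$$

For an invertible $2n\times2n$ matrix $W$, put $S_W=(\nabla W)W^{-1}=W\Gamma W^{-1}-\Gamma$. For $G=X\oplus X^{-T}$ we have $S_G=K^\uparrow+K'^\downarrow$, and
$$\operatorname{div}S_G=T_1\oplus(-T_1^T),\qquad T_1=K\cdot\Lambda-\Lambda\cdot K'.$$
The identity $(\Lambda+K)\cdot(\Lambda+K')=I$ shows that $T_1=2K\cdot\Lambda+K\cdot K'$. Substitute $K\cdot\Lambda=H\cdot\Lambda-\tilde E\cdot\Lambda$, and note that $\operatorname{div}\tilde E^\uparrow=(\tilde E\cdot\Lambda)\oplus(-\Lambda\cdot\tilde E)$. This gives
$$\operatorname{div}(S_G-F_G)=Q_G,\tag{3.4}$$
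where
$$F_G=-2\tilde E^\uparrow,\qquad Q_G=Q_1\oplus(-Q_1^T),\qquad Q_1=K\cdot K'-2H^\circ\Omega\cdot H\Omega^{-1}+2Z.$$

**Definition 3.1.** *A tuple is* basic *if it equals $(D_1RD_2)^\uparrow$ or $(D_1RD_2)^\downarrow$. Here $D_1,D_2$ are real diagonal matrices of norm at most one, and $R$ is $K$, $K'$, $\tilde E$, or a tuple of diagonal matrices with $\sum_i|[R_i]_{kk}|^2\le h_k^2$ for all $k$. A* quadratic term *is a linear combination of products $R\cdot R'$ of basic tuples, in which the absolute values of the coefficients have sum $\lesssim\omega$.*

We have $H^\circ=K+\tilde E-\operatorname{diag}H$. By (3.3), $Z=\omega R\cdot R$ for a diagonal tuple $R$ of the permitted kind. Hence $Q_G$ is a quadratic term. The product rule and (3.4) give
$$\mathcal LG=\operatorname{div}(F_GG)+Q'G,\qquad Q'=Q_G+(S_G-F_G)\cdot S_G,\tag{3.5}$$
and $Q'$ is again a quadratic term. Finally, by (2.2),
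$$P_\infty G-I=D\oplus D,\qquad D=\tfrac12\operatorname{diag}\big((X-I)^2X^{-1}\big).\tag{3.6}$$

## 4. Sensitivity analysis

We first estimate every complex solution near $I$, and then count the solutions. Put $\delta=|t|\nu$. In Sections 4.1 and 4.2, $(X,t)$ is any complex solution of (3.1) with
$$\omega r\le c_1,\qquad\omega\delta\le c_1.\tag{4.1}$$
Here $c_1\le1/4$ is a sufficiently small absolute constant. The implied constants below do not depend on it.

**4.1. The error in the spectral norm.** The averaged norms do not allow arbitrary factors on the right. We therefore estimate a family of products that is large enough for the argument to close. Let
$$\mathcal W=\{I,\ G,\ \bar G,\ G^{-T},\ \bar G^{-T}\},\qquad \mathcal D=\{D\oplus D:\ D\text{ real diagonal},\ \|D\|_2\le1\}.$$
For $W\in\mathcal W$ we have $\|W^{\pm1}-I\|_2\le2r$, $W^{-*}\in\mathcal W$, and $S_W^*=S_{W^{-*}}$. For $d\in\mathcal D$ we have $\nabla d=0$. Define
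$$|R|_\theta=\sup_{d\in\mathcal D,\ W\in\mathcal W}\max\{m_\theta(RdW),\ m_\theta(R^*dW)\}.$$
This seminorm is at most $2\sqrt\theta\,\|R\|$. It does not increase when $R$ is multiplied on either side by an element of $\mathcal D$. By (2.5), for $V,W\in\mathcal W$ and $s\le\theta$,
$$\|\mathcal I_s(V^{-1}R\cdot R'W)\|_2\le(s/\theta)^{2/3}|R|_\theta|R'|_\theta.\tag{4.2}$$

The matrix $\Sigma=I^\uparrow+I^\downarrow$ commutes with $\Gamma$ and with $\mathcal D$, and $\Sigma G\Sigma=G^{-T}$. Thus $|\cdot|_\theta$ is invariant under $R\mapsto\Sigma R\Sigma$ and under complex conjugation. Applying these two symmetries to (3.4) gives $\operatorname{div}(S_W-F_W)=Q_W$ for every $W\in\mathcal W$, where we take $F_I=0$ and $Q_I=0$.

For the rest of this subsection suppose that $\nu=\kappa\|E\|$. For $0<\theta\le\tau$ put $z(\theta)=|S_G|_\theta+\delta$. Then
$$|R|_\theta\lesssim z(\theta)\qquad\text{for every basic }R.\tag{4.3}$$
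We check the three kinds of basic tuple.

- We have $K^\uparrow=(I\oplus0)S_G$ and $(K^\uparrow)^*=(0\oplus I)S_G^*$, so $|K^\uparrow|_\theta\le|S_G|_\theta$. The same argument treats $K'^\downarrow$, and conjugation by $\Sigma$ treats $K^\downarrow$ and $K'^\uparrow$.
- For $\tilde E$ we use $\sqrt\theta\,\|\tilde E\|\lesssim\kappa|t|\|E\|=\delta$.
- By (2.2) and (2.5), $\sum_i\|K_ie_k\|^2\le2\|P_\infty(S_G^*\cdot S_G)\|_2\le2|S_G|_\theta^2/\theta$. So $\sqrt\theta\max_kh_k\lesssim z(\theta)$, which covers the diagonal tuples.

Now take $V,W\in\mathcal W$ and $d\in\mathcal D$, and put $Y=V^{-1}dW$. Then
$$\nabla Y=V^{-1}(dS_W-S_Vd)W.\tag{4.4}$$
Let $F_0=dF_W-F_Vd$ and $R_0=dS_W-S_Vd-F_0$. The product rule gives
$$\mathcal LY=\operatorname{div}(V^{-1}F_0W)+V^{-1}\big(dQ_W-Q_Vd-S_V\cdot R_0+R_0\cdot S_W\big)W.$$
Here $\kappa\|V^{-1}F_0W\|\lesssim\delta$ and $\|Y-d\|_2\lesssim r$. By (4.2) and (4.3), the last term satisfies the hypothesis of Lemma 2.3 with $q\lesssim\omega z(\theta)^2$. Applying that lemma to $Y-d$, we obtain
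$$m_\theta(\nabla Y)\lesssim r+\delta+\omega z(\theta)^2.$$

The choice $V=d=I$ gives the same bound for $\nabla W$. By (4.4), $S_VdW=d\nabla W-V\nabla Y$, and the gradients on the right side are multiplied only from the left. Taking $V=G$ and $V=G^{-*}$ and using (2.4), we conclude that
$$z(\theta)\le c_2\big(r+\delta+\omega z(\theta)^2\big),\qquad0<\theta\le\tau,\tag{4.5}$$
for an absolute constant $c_2\ge1$.

Require $12c_2^2c_1\le1$. If $z(\theta)\le3c_2(r+\delta)$, then $c_2\omega z(\theta)\le1/2$, and (4.5) improves the bound to $z(\theta)\le2c_2(r+\delta)$. By (2.4), it follows that $z(2\theta)\le3c_2(r+\delta)$. The starting bound holds for all small $\theta$, since $|S_G|_\theta\le2\sqrt\theta\,\|S_G\|\lesssim\sqrt\theta\,r$. Doubling repeatedly from $\theta=2^{-j}\tau$, with $j$ large, gives $z(\tau)\lesssim r+\delta$.

Apply Lemma 2.2(b) and (c) to (3.5), using (4.2) for the quadratic term and (3.6) for $P_\infty G$. This yields
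$$r\le\|G-I\|_2\lesssim r^2+\delta+\omega(r+\delta)^2.$$
For small $c_1$, condition (4.1) lets us absorb the terms containing $r$. Since $\gamma^{-2}\le\tau$, we arrive at
$$r\lesssim\delta,\qquad |R|_{\gamma^{-2}}\lesssim\delta\quad\text{for every basic }R.\tag{4.6}$$

**4.2. The error in each row.** We now drop the assumption $\nu=\kappa\|E\|$. Let $\chi$ be a diagonal matrix with entries in $\{0,1\}$, and put
$$\hat\chi=\chi\oplus\chi,\qquad \xi=\hat\chi(G-I),\qquad a=\|\nabla\xi\|_F,\qquad b=|t|\,\|\chi E\|_F.$$
By (3.6), $\|P_\infty\xi\|_F\le\sqrt2\,r\|\xi\|_F$, so (2.1) gives $\gamma\|\xi\|_F\le2a$. Also $\nabla\xi=\hat\chi S_GG$. Consequently,
$$\|\hat\chi S_G\|_F\le2a,\qquad \|\chi\tilde E\|_F\le2b+2|t|\|E\|\|\xi\|_F\le2b+4\delta a.$$
Since $\sum_k\chi_{kk}h_k^2=\|\chi H\|_F^2$, every basic tuple $R$ satisfies $\|\hat\chi R\|_F\lesssim a+b$.

We have $a^2=\langle\xi,\mathcal LG\rangle$. Insert (3.5), move the divergence onto $\xi$, and use
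$$|\langle\xi,R\cdot R'G\rangle|\le\|\hat\chi R\|_F\,\|R'G\xi^*\|_F.$$
The result is
$$a^2\lesssim ab+\delta a^2+\omega(a+b)\sup_{R\ \mathrm{basic}}\|RG\xi^*\|_F.\tag{4.7}$$

First take $\chi=I$. Then $\|RG\xi^*\|_F\le4r\|R\|_F\lesssim r(a+b)$. For small $c_1$, (4.7) gives $a\lesssim b=|t|\|E\|_F$. If $\nu=\|E\|_F/\gamma$, it follows that $r\le\|\xi\|_F\lesssim\delta$, and that $\|R\|\le\|R\|_F\lesssim\gamma\delta$ for basic $R$. So (4.6) holds whichever term attains the minimum in $\nu$.

For general $\chi$, Lemma 2.4 with $\theta=\gamma^{-2}$ and (4.6) give
$$\|RG\xi^*\|_F\lesssim\delta(\gamma\|\xi\|_F+a)\lesssim\delta a.$$
For small $c_1$, (4.7) again gives $a\lesssim b$. Therefore
$$\|\chi(X-I)\|_F\lesssim|t|\,\|\chi E\|_F/\gamma.\tag{4.8}$$

**4.3. Existence, uniqueness and minimality.** We use Rouché's principle in several variables; see [8, Chapter 5] or [15, Chapter 9]. Let $f$ be a holomorphic map into $\mathbb C^m$, defined near the closure of a bounded domain in $\mathbb C^m$, with no zero on the boundary. Then $f$ has finitely many zeros in the domain. Each has a positive integer multiplicity, which is one exactly when the Jacobian is non-singular. The sum of the multiplicities is constant along a continuous family of such maps.

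Fix $c_1$ as above. By (4.6), there is an absolute constant $c_0\le c_1$ with the following property: if $\omega|t|\nu\le c_0$, every complex solution with $r\le c_1/\omega$ has $r\le c_1/(2\omega)$. So no solution lies on the boundary of the ball $\|X-I\|_2\le c_1/\omega$.

At $t=0$, (4.6) shows that $I$ is the only solution in this ball, and it is simple by (3.2). Hence, for every $t$ in the disc $\omega|t|\nu\le c_0$, the ball contains exactly one solution $X(t)$, and this solution is simple. It is holomorphic in $t$ by the implicit function theorem. It is real for real $t$ by uniqueness.

If $\nu=0$, then $X(t)=I$. Otherwise let $t_0=c_0/(\omega\nu)$. On the circle $|t|=t_0$ we have $\|X(t)-I\|_2\lesssim t_0\nu$, so Cauchy's estimate gives $\|\Delta\|_2\lesssim\nu$. The maximum principle, applied to $(X(t)-I-t\Delta)/t^2$, then gives
$$\|X(t)-I-t\Delta\|_2\lesssim|t|^2\nu/t_0\lesssim\omega\delta^2.$$
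For the first-order term we can give an explicit constant. Equation (3.2) says that $Y=\Delta\oplus(-\Delta^T)$ satisfies $\mathcal LY=-2\operatorname{div}E^\uparrow$. Since $P_\infty Y=0$, Lemma 2.2 gives
$$\|\Delta\|_2\le\tfrac{15}{14}\cdot4\sqrt3\,\kappa\|E\|\le8\kappa\|E\|.$$

Finally, let $t$ be real and let $\Xi\ne0$ be real with zero diagonal. Put
$$\varphi(u)=J_1(\Omega^{1/2}e^{u\Xi}XA^{-1}),\qquad \dot M=\Xi M+M\Xi^T.$$
Then $\varphi'(0)=0$ by (3.1), and
$$\tfrac12\varphi''(0)=\|\Omega^{1/2}\dot M^\circ\Omega^{1/2}\|_F^2+2\langle\Omega H^\circ\Omega,\Xi\dot M\rangle\ge\|\dot M^\circ\|_F^2-2\omega\|H^\circ\Omega\Xi\|_F\|\dot M\|_F.$$
Let $a=\|\Xi\Lambda+\Lambda\Xi^T\|_F$ and $\xi=\Xi\oplus(-\Xi^T)$. Because the $x_k$ have unit length, $\|\nabla\xi\|_F=\sqrt2\,a$. Also $P_\infty\xi=0$, so $0<\gamma\|\xi\|_F\le\sqrt2\,a$.

Lemma 2.4 and (4.6) give $\|R\xi\|_F\lesssim\delta a$ for every basic $R$. In particular,
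$$\|H\Xi^T\|_F\lesssim\delta a,\qquad\|H^\circ\Omega\Xi\|_F\lesssim\omega\delta a.$$
Thus $\dot M$ differs by $O(\delta a)$ in Frobenius norm from $\Xi\Lambda+\Lambda\Xi^T$, which has zero diagonal. It follows that $\frac12\varphi''(0)\ge(1-O(\omega^2\delta))a^2$. Conjugation by $\Omega^{1/2}$ preserves the space of matrices with zero diagonal, so this covers every direction of the flow.

After decreasing $c_0$ if necessary, we have proved the following.

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let the $C_i$ be as in (1.1), with $\sum_i\Lambda_i^2=I$ and $|\rho|<1$. Put $E_i=A^{-1}N_iA^{-T}$ and*
$$\nu=\frac{\min\big\{\min\{N,\log2n\}\,\|E\|,\ \|E\|_F\big\}}{\sqrt{1-\rho^2}}.$$
*Let $\Omega$ be positive diagonal with condition number $\omega$, and suppose that $\omega|t|\nu\le c_0$. Then (1.2) has exactly one solution $B(t)=\Omega^{1/2}X(t)A^{-1}$ of scale $\Omega$ with $\|X(t)-I\|_2\le c_1/\omega$. It is real for real $t$ and holomorphic on the complex disc $\omega|t|\nu<c_0$. Moreover:*

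*(i) $\|X(t)-I\|_2\lesssim|t|\nu$.*

*(ii) For every $k$,*
$$\|e_k^T(X(t)-I)\|\lesssim\frac{|t|}{\sqrt{1-\rho^2}}\Big(\sum_i\|E_ie_k\|^2\Big)^{1/2}.$$
*In particular, $\|X(t)-I\|_F\lesssim|t|\|E\|_F/\sqrt{1-\rho^2}$.*

*(iii) The solution $\Delta$ of (3.2) satisfies*
$$\|X(t)-I-t\Delta\|_2\lesssim\omega|t|^2\nu^2,\qquad \|\Delta\|_2\le\frac{8\min\{N,\log2n\}}{\sqrt{1-\rho^2}}\,\|E\|.$$

*(iv) If $t$ is real and $\omega^2|t|\nu\le c_0$, then $\Xi\mapsto J_1(e^\Xi B(t))$, defined on real matrices with zero diagonal, has a non-degenerate local minimum at $\Xi=0$.*

For $\Omega=I$, and in the range of the theorem, part (i) gives
$$\|B(t)A-I\|_2\lesssim|t|\,\frac{\min\{N,\log2n\}\,\|A^{-1}\|_2^2}{\sqrt{1-\rho^2}}\,\Big\|\sum_iN_i^2\Big\|_2^{1/2}.$$
This is a finite-noise, spectral-norm counterpart of (1.3). The radius of the ball of uniqueness is then an absolute constant: it does not shrink as $n$ grows or as $|\rho|$ approaches one.

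The factor in (ii) has the right order for every $\Lambda$. Choose $k\ne l$ with $|\rho_{kl}|=|\rho|$. Take $\Delta=e_ke_l^T\mp e_le_k^T$ according to the sign of $\rho_{kl}$, and $E=-(\Delta\Lambda+\Lambda\Delta^T)$. Then (3.2) holds and $\|e_k^T\Delta\|=1$, while $\sum_i\|E_ie_k\|^2=2-2|\rho|\le2\gamma^2$.

**4.4. Effect of the number and size of the matrices.** We now show that the factor $\ell$ in (i) is inherent in the problem. We first identify the possible values of $\gamma$.

The proportion of lines in $\mathbb R^N$ whose angle with a given line has sine less than $g$ is
$$\frac{\int_0^gu^{N-2}(1-u^2)^{-1/2}\,du}{\int_0^1u^{N-2}(1-u^2)^{-1/2}\,du}\in\Big[\frac{2g^{N-1}}{\pi(N-1)},\ g^{N-1}\Big].\tag{4.9}$$
For $g=\gamma/2$, these neighborhoods of the $x_k$ are disjoint. So every model has $\gamma\lesssim n^{-1/(N-1)}$; compare [1, Section 4.4.1]. Up to constants, the next theorem therefore covers all possible triples $(n,N,\gamma)$.

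To allow for the indeterminacies of the problem, put $\operatorname{err}(Y)=\inf\|\Pi DY-I\|_2$, where $\Pi$ is a permutation matrix and $D$ is real, diagonal and non-singular.

**Theorem 4.2.** *Let $n,N\ge2$ and $0<\gamma_0\le\frac14n^{-1/(N-1)}$. There are diagonal matrices $\Lambda_i$ with $\sum_i\Lambda_i^2=I$ and $\gamma_0\le\gamma\le4\gamma_0$, and a real skew-symmetric $\Theta$ with $\|\Theta\|_2=1$, such that the following holds. For $0<\alpha\le\pi/4$, the orthogonal matrix $O=e^{\alpha\Theta}$ satisfies*
$$\|O\Lambda O^T-\Lambda\|\lesssim\alpha/\kappa,\qquad \operatorname{err}(O^T)\ge\sin\alpha.$$
*Moreover, $\max\{\operatorname{err}(B),\operatorname{err}(BO)\}\ge\frac13\sin\alpha$ for every real $n\times n$ matrix $B$.*

*Proof.* If $N\le8$, put $m=q=1$. Otherwise put $m=\min\{\lfloor(N-1)/8\rfloor,\lfloor\log_2n\rfloor\}$ and $q=8m$. In both cases $2^m\le n$, $q+1\le N$, and $m\ge\ell/16$.

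Choose $s_1,\dots,s_q\in\mathbb F_2^m$ such that each nonzero $a\in\mathbb F_2^m$ has $a^Ts_i=1$ for at least $q/4$ indices $i$. For $q=1$, take $s_1=1$. For $q=8m$, use the Gilbert–Varshamov argument [16]. By Hoeffding's inequality, independent uniform choices fail for a given $a$ with probability at most $e^{-m}$, and $2^me^{-m}<1$.

For $a\in\mathbb F_2^m$, define the unit vector
$$x_a=\Big(\sqrt{1-4\gamma_0^2},\ \frac{2\gamma_0}{\sqrt q}(-1)^{a^Ts_1},\ \dots,\ \frac{2\gamma_0}{\sqrt q}(-1)^{a^Ts_q},\ 0,\dots,0\Big).$$
The inner products of distinct vectors lie in $[1-8\gamma_0^2,\,1-2\gamma_0^2]$. The sines of their angles therefore lie in $[\gamma_0,4\gamma_0]$. Since $n\gamma_0^{N-1}<1$, (4.9) lets us add unit vectors one at a time, keeping all sines at least $\gamma_0$, until there are $n$ of them. This defines $\Lambda$.

The $s_i$ span $\mathbb F_2^m$. Let $\operatorname{len}(y)$ be the least number of them with sum $y$, and let $y_0$ attain the maximum length $d_0$. We claim that $d_0\ge m/15$. This is clear for $q=1$. For $q=8m$ it follows from
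$$2^m\le\sum_{j\le d_0}\binom qj\le16^{d_0}(1+1/16)^q\le16^{d_0}e^{m/2}.$$
The function $f(y)=(\operatorname{len}(y)-\operatorname{len}(y+y_0))/d_0$ satisfies
$$f(y+y_0)=-f(y),\qquad\max_y|f(y)|=1,\qquad|f(y+s_i)-f(y)|\le2/d_0.$$

On the first $2^m$ coordinates, use the orthonormal basis $v_y=2^{-m/2}\big((-1)^{a^Ty}\big)_a$ and define $\Theta v_y=f(y)v_{y+y_0}$. Extend $\Theta$ by zero on the other coordinates. It is skew-symmetric, has norm one, and commutes with $\Lambda_1$. Since $\Lambda_{i+1}v_y=2\gamma_0q^{-1/2}v_{y+s_i}$ for $1\le i\le q$,
$$(\Theta\Lambda_{i+1}-\Lambda_{i+1}\Theta)v_y=\frac{2\gamma_0}{\sqrt q}\big(f(y+s_i)-f(y)\big)v_{y+s_i+y_0}.$$
The remaining commutators vanish. Hence $\|\Theta\Lambda-\Lambda\Theta\|\le4\gamma_0/d_0\lesssim1/\kappa$. Integrating the derivative of $e^{u\Theta}\Lambda e^{-u\Theta}$ over $[0,\alpha]$ proves the first inequality.

Next we show that $\|\Pi D-O\|_2\ge\sin\alpha$ for all $\Pi$ and $D$. If $\Pi=I$, this holds because the skew-symmetric part of $O$ has norm $\sin\alpha$. Otherwise $\Pi D$ has a zero diagonal entry, whereas every diagonal entry of $O$ is at least $\cos\alpha\ge\sin\alpha$. This proves $\operatorname{err}(O^T)\ge\sin\alpha$. The same argument gives $\|\Pi D-O^T\|_2\ge\sin\alpha$.

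Finally, suppose that $\Pi_1D_1B=I+X_1$ and $\Pi_2D_2BO=I+X_2$, with $\|X_1\|_2,\|X_2\|_2<\frac13\sin\alpha$. The scaled permutation $Y=\Pi_2D_2(\Pi_1D_1)^{-1}$ satisfies
$$(Y-O^T)(I+X_1)=X_2O^T-O^TX_1.$$
This gives $\|Y-O^T\|_2<\sin\alpha$, a contradiction. □

To compare the two theorems, take $A=\Omega=I$, $t=1$ and $E=O\Lambda O^T-\Lambda$. Then $O^T$ diagonalizes the $C_i$ exactly. For small $\alpha$ it is the equilibrium of Theorem 4.1, and its error is at least a constant times $\kappa\|E\|$. So part (i) is sharp. The choice $E=\Theta\Lambda-\Lambda\Theta$ gives $\Delta=-\Theta$, so the bound on $\Delta$ in (iii) is also sharp up to a constant.

The same data $O\Lambda_iO^T$ arise from $A=O$ with no noise. By the last assertion of Theorem 4.2, no cost function or algorithm can improve the factor $\kappa$ by more than a constant in the worst case. For $\alpha=\pi/4$, noise of order $1/\kappa$ already forces an error above $1/5$ in one of the two models. Thus, with $\Omega=I$, Theorem 4.1 reaches, up to a constant, the largest noise level at which a small spectral-norm error can be guaranteed from $n$, $N$ and $\rho$.

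## 5. Conclusions

We extended the first-order sensitivity theorem for the non-holonomic flow to finite noise, with local uniqueness, a second-order remainder, and a bound for each recovered source. With equal scales, the worst-case amplification from the transformed noise $\|tE\|$ to the error $\|BA-I\|_2$ has order $\min\{N,\log2n\}/\sqrt{1-\rho^2}$. For a single row it has order $1/\sqrt{1-\rho^2}$.

The results do not exclude equilibria outside the stated ball. They do not address convergence of the flow or the stationary points of the other cost functions in [1]. We have not optimized the absolute constants or the dependence on $\omega$.
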